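# Locally Private Training of Latent Dirichlet Allocation: Optimal Use of Prior Data and Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Dirichlet Allocation (LDA) is often trained on text that its authors do not want a server to read. Under local differential privacy, the server can try to offset the noise in three ways: by protecting single words instead of whole documents, by using a public prior dataset, or by adapting its queries between mini-batches. We determine what each is worth. For a fixed number of separated topics and roughly known word frequencies, we find the minimax number of users under both word-level and document-level privacy. The rate is a joint function of the vocabulary size $V$, the document length $L$, the accuracy, the privacy level $\epsilon\le1$, the number of rounds and the number $M$ of public documents. The lower bound covers every protocol in which each user reports once. A polynomial-time algorithm, PLP-LDA, matches it up to polylogarithmic factors in the numbers of users and public documents. The rate jumps as the prior dataset grows. With one round, word-level privacy, constant $\epsilon$ and accuracy, and $L\ll\sqrt V$, order $V^3/L^4$ users are needed while $M$ is below order $V/L^2$, just as with no public data. Slightly above this threshold, about $V^2/L^2$ users suffice.

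## I. Introduction

LDA [1] represents each document as a mixture of a few topics and is a standard tool for summarizing text. Its training documents are often messages, queries or medical notes. Local differential privacy (LDP), the version of differential privacy [3] with no trusted server, lets each user randomize a document before sending it.

Zhao et al. [2] studied LDA in this setting. Their algorithm LP-LDA randomizes the presence of each word. Its online version, OLP-LDA, processes mini-batches with the help of a non-private prior dataset. They bound the variance of the estimated word counts and report that more prior data gives a better model.

Three questions remain open in that work. First, topics are identified by co-occurrences, so accurate word counts do not show how many users are needed, or how much more it costs to protect a whole document. Second, it is not known how much prior data makes a real difference. Third, mini-batches allow the server to adapt its queries, and the value of doing so is unknown.

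We answer the three questions together. Our contributions are as follows.

1. We prove a lower bound on the number of users for every number of rounds, with or without prior data, at both privacy levels (Theorem 1). The proof tracks two kinds of information: about the vocabulary, and about the hidden topics of the public documents.
2. We give an algorithm, PLP-LDA, that matches this bound up to polylogarithmic factors (Theorems 2 and 3).
3. We show that about $V/L^2$ public documents replace all interaction, although they contain only about $V/L$ words. The one-round cost falls by a factor of about $V/L^2$ at this threshold (Corollary 1).
4. We identify the range in which prior data is useless for any number of rounds, and the trade-off between rounds and prior data beyond it (Corollaries 2 and 3).

Section II reviews related work and Section III gives preliminaries. Section IV presents the lower bound and Section V the algorithm. Section VI analyzes the rate and Section VII concludes. Longer proofs are in the appendices.

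## II. Related Work

### A. LDA Training with Differential Privacy

With a trusted server, there are private versions of variational inference [4], the spectral method [5] and Gibbs sampling [2]. Local algorithms appear in [2] and [6]. The weakness of word-level guarantees is discussed in [7]. These works do not give minimax rates under LDP.

### B. Interaction and Public Data under LDP

Minimax theory for LDP was developed in [8]. The closest result to ours is due to Acharya, Liu and Sun [9]. In our terms, it says that a single topic can be learned to accuracy $\eta$ under document-level privacy from $\Theta(V^2/(L\epsilon^2\eta^2))$ users, without interaction. We show that this fails as soon as there are two topics.

Interaction is known to help for pointer chasing [10], structured means [11], quadratic functionals [12] and vertically federated regression [13]. Public data has been studied for generalized linear models [14], and for mean estimation and convex learning [15].

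### C. Techniques

Bounds on Fisher information under LDP are due to [16]. The passage from Fisher information to mutual information through a log-Sobolev inequality appears in [17]. The idea that knowledge of a planted vector grows by a bounded factor per round comes from query lower bounds [18], [19]. Our algorithm builds on the noisy power method [20], the method of moments for LDA [21] and CountSketch [22].

## III. Preliminaries

### A. LDA Generative Model

The topics are the columns $\phi_1,\dots,\phi_K$ of a $V\times K$ matrix $\Phi$. Each document draws $\theta\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ and then $L$ independent words from $\Phi\theta$. The matrix $\Sigma=\mathbb E\,\theta\theta^\top$ is positive definite and commutes with permutation matrices.

### B. Local Differential Privacy

**Definition 1.** A channel $Q$ on $[V]^L$ is *document-level $\epsilon$-LDP* if $Q(E|x)\le e^\epsilon Q(E|x')$ for all events $E$ and all documents $x,x'$. It is *word-level $\epsilon$-LDP* if this holds whenever $x$ and $x'$ differ in one position.

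**Definition 2.** In an *$r$-round protocol*, the server holds $M$ public documents, and $n$ users hold one document each. All documents are independent draws from the model. The users are divided in advance into $r$ batches. Each user sends one report through an $\epsilon$-LDP channel. The server chooses this channel using the public documents, the reports of earlier batches and its own randomness.

### C. Tools

We use the standard concentration inequalities in [23], the Davis–Kahan theorem, and the following facts.

**(T1)** The uniform law $\nu$ on a cube $[-1,1]^m$ is a 1-Lipschitz image of the standard Gaussian. It therefore inherits the Poincaré, log-Sobolev and Talagrand inequalities [23]:
$$\mathrm{Var}_\nu\, g\le\mathbb E_\nu\|\nabla g\|^2,\qquad \mathrm{KL}(\rho\|\nu)\le\tfrac12\mathbb E_\rho\|\nabla\log\rho\|^2,\qquad W_2^2(\rho,\nu)\le2\,\mathrm{KL}(\rho\|\nu).$$

**(T2)** [24] Let $S_i$ be independent centered $d\times d$ random matrices, $d\ge2$, and let $v=\max(\|\sum\mathbb ES_iS_i^\top\|,\|\sum\mathbb ES_i^\top S_i\|)$. Then
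$$\textstyle(\mathbb E\|\sum S_i\|^2)^{1/2}\le C\sqrt{v\log d}+C\log d\,(\mathbb E\max_i\|S_i\|^2)^{1/2}.$$

**(T3)** [21, Thm. 5.1] Let $o_1,\dots,o_K$ be orthonormal. Given a symmetric tensor within operator-norm distance $\gamma\le c/K$ of $\sum_ko_k^{\otimes3}$, the tensor power method recovers every $o_k$ to error $8\gamma$, up to order, with probability $0.9$ and in polynomial time.

## IV. Limits of Locally Private LDA Training

### A. Model Assumptions

Fix $K\ge2$, $\alpha>0$, $B\ge3K$ and $0<\sigma\le1/8$. Constants, including those in $\lesssim$ and $\asymp$, depend only on these four numbers.

The server knows a probability vector $\omega$ with $\omega_w\ge1/(2V)$. We call $\Phi$ *admissible* if
$$\phi_k(w)\le B\omega_w\ \text{ for all }k,w,\qquad\|\Phi u\|_1\ge\sigma\|u\|_1\ \text{ for all }u.$$
The first condition holds whenever the server knows the overall word frequencies up to a constant factor, however uneven they are. The second says that the topics are separated.

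A protocol is *$\eta$-accurate* if, for every admissible $\Phi$, it recovers all topics to $\ell_1$ error $\eta$, up to order, with probability at least $2/3$. Throughout, $V$ exceeds a constant, and
$$3\le L\le V,\qquad0<\epsilon\le1,\qquad0<\eta\le\frac1{64K},\qquad ML\le\frac V{8K}.$$

### B. The Rate

Call the prior dataset *small* if $ML^2\le V/(8K)$, and *large* otherwise. Put
$$q=\begin{cases}\epsilon^2&\text{at document level,}\\ \epsilon^2L&\text{at word level,}\end{cases}\qquad\kappa=\frac{ML^3}V,\qquad\psi=\frac{\kappa\epsilon^2}q.$$
Note that $\psi\le\kappa$ and $(1+q)\psi\le2\kappa$.

Let $a_0=1+q$. Let $b_0=\min(M,1)$ for a small prior dataset and $b_0=M$ for a large one. For $N\ge1$, define
$$a_{t+1}=N\big(a_t+(1+q)\psi b_t\big),\qquad b_{t+1}=\min\{M,\ b_0+N\psi(a_t+\kappa b_t)\}.\tag{1}$$
Both sequences are nondecreasing in $t$ and in $N$. Finally, set
$$N_r=\min\{N\ge L/\eta^2:\ a_r\ge V/\eta^2\},\qquad n^*=\frac{V^2}{qL^2}\,N_r.\tag{2}$$

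Here $N$ is a rescaled number of users. The quantity $a_t$ measures what the server knows about the vocabulary after $t$ rounds. The quantity $b_t$ measures what it knows about the topics of the public documents.

The recursion is multiplicative because a report is informative only insofar as the server can already tell the topics apart. The initial value $b_0$ jumps because two documents share a word with probability about $L^2/V$. Below $M\asymp V/L^2$, the public documents form small clusters whose topics cannot be compared.

### C. Information in a Single Report

Let $m=\lfloor V/(2K)\rfloor$ and $\lambda=L/m\asymp L/V$. Label $2m$ of the words as $(j,\pm)$ with $j\in[m]$. For $v\in[-1,1]^m$, set
$$\phi_1(j,\pm)=\frac{1\pm v_j/2}{2m},\qquad\phi_2(j,\pm)=\frac{1\mp v_j/2}{2m}.\tag{3}$$
Each remaining topic is uniform on its own block of $2m$ further words. Exchanging $\theta_1$ and $\theta_2$ shows that the law of a document is the same under $v$ and $-v$.

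Fix an $\epsilon$-LDP channel and a document $x_0$. Let $F(v)$ be the density of the report with respect to $\mu=Q(\cdot|x_0)$, and let $R(v)=2\sqrt{F(v)}\in L^2(\mu)$. Then $R$ is even.

**Lemma 1.** We have $|\partial_j\log F|\le\epsilon\lambda$. Moreover, for all $v$, all $j,k$ and all unit vectors $u$:

- (a) $\sum_j\|\partial_jR\|^2\lesssim q\lambda$.
- (b) $\sum_j\|\partial_u\partial_jR\|^2\lesssim q\lambda^2$ and $\sum_{j,k}\|\partial_k\partial_jR\|^2\lesssim(1+q)q\lambda^2$.
- (c) $\|\partial_u\partial_jR\|^2\lesssim\epsilon^2\lambda^3$ and $\sum_k\|\partial_k\partial_jR\|^2\lesssim(1+q)\epsilon^2\lambda^3$.
- (d) $\|\partial_k\partial_jR\|^2\lesssim\epsilon^2\lambda^4$.

*Proof.* See Appendix A. ∎

The gradient of $R$ is odd. The next lemma shows that an odd, slowly varying function can be large under the posterior only if the server has already learned a lot.

**Lemma 2.** Let $G(y,\beta)$ be an odd Hilbert-space-valued function on $[-1,1]^U\times\{\pm1\}^{\mathcal C}$, smooth in $y$. Suppose that $\|\partial_uG\|^2\le c_1$ for all unit $u$ and that $\sum_j\|\partial_jG\|^2\le c_2$. Suppose also that flipping $\beta_c$ changes $G$ by at most $d_c$, where $\sum_cd_c^2\le c_3$. Then every law $\rho$ satisfies
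$$\mathbb E_\rho\|G\|^2\lesssim c_2+c_1\,\mathbb E_\rho\mathrm{KL}(\rho_{y|\beta})+c_3\big(1+\mathrm{KL}(\rho_\beta)\big),$$
where the divergences are taken from the uniform laws.

*Proof.* See Appendix B. ∎

### D. Information in the Whole Training Process

**Theorem 1.** Let $\omega$ be uniform. At either privacy level, every $\eta$-accurate $r$-round protocol with $M$ public documents has $n\gtrsim n^*$ users. The constant does not depend on $r$.

*Proof.* See Appendix C. ∎

## V. PLP-LDA: A Piloted Locally Private Training Algorithm

### A. Basic Idea

The server maintains *pilots*: functions of a word whose averages over a document roughly reveal its topics. Correlating a pilot on one part of a document with the words of another part yields a less noisy pilot. One pilot is built from words and one from public documents. Their strengths follow (1).

Put $N=N_r$, $D=V/L$ and $\Lambda=\log(V/(\epsilon\eta))$. Let $\Xi$ be a sufficiently large constant power of $\Lambda$, and let $n'=\lceil\Xi ND^2/q\rceil$.

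A *dictionary* is a family of functions $e_i:[V]\to[0,\infty)$ with weights $\pi_i$ summing to one. We use two.

- The *word dictionary* has $e_w=\mathbf 1_w/\omega_w$ and $\pi_w=\omega_w$.
- The *document dictionary* uses $M'=\lceil\Lambda\rceil M$ public documents. Here $e_i(w)$ is the count of $w$ in document $i$ divided by $L\omega_w$, and $\pi_i=1/M'$. It is omitted if $M=0$.

A pilot is a function $f:[V]\to\mathbb R^d$, viewed as a $V\times d$ matrix. It is *regular* if the $K$ singular values of $T=\Phi^\top f$ lie in $[1/\Lambda,\Lambda]$.

Coefficients $c_i\in\mathbb R^K$ define the pilot $f=\sum_i\pi_ie_ic_i^\top$. A *word pilot of strength $a$* and a *document pilot of strength $b$* satisfy, respectively,
$$\max_w\|c_w\|\le\Lambda^2\big(1+\sqrt{V/a}\big),\qquad\max_i\|c_i\|\le\Lambda^2\sqrt{M/b}.$$

Each document is cut into three disjoint segments of length $\ell=\lfloor L/3\rfloor$. We write $\bar f^{(k)}$ for the average of $f$ over segment $k$.

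### B. Local Perturbation

A user receives a pilot $f$, a target dictionary and fresh uniform signs $\zeta_i$. The signs define the *probe* $g=\sum_i\sqrt{\pi_i}\zeta_ie_i$. All noise variables below are independent.

**Direct mode.** This mode is used if $q>1$ and either the target is the word dictionary or the pilot is the sketch defined in Section V-C. Put $\delta=1$.

- The user reports $X^{(k)}=\bar f^{(k)}+\text{noise}$ for $k=1,2,3$. The noise is Laplace with scale $4\max_w\|f(w)\|_1/(\ell\epsilon)$ in each coordinate.
- For the word dictionary, the user also reports the word frequencies of segment 2 with Laplace noise of scale $4/(\ell\epsilon)$. The server divides entry $w$ by $\omega_w$ to obtain $Z_w$.
- For the document dictionary, the user also reports $y=\bar g^{(2)}+\mathrm{Lap}(4\|g\|_\infty/(\ell\epsilon))$.

**Diluted mode.** This mode is used in all other cases. Let $\epsilon_0=L^{-1/2}$ if privacy is word-level and the target is the word dictionary, and let $\epsilon_0=1$ otherwise. Put $\delta=\epsilon/(3\epsilon_0)$.

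- Each of the $3K+1$ coordinates of $(\bar f^{(1)},\bar f^{(2)},\bar f^{(3)},\bar g^{(2)})$ is a segment average of a scalar function $u$. The user clips it to $[-\tau_u,\tau_u]$, with $\tau_u$ as specified in Appendix D.
- The user multiplies all the coordinates by one private Bernoulli$(\delta)$ bit.
- The user adds Laplace noise of scale $2(3K+1)(\tau_u+\|u\|_\infty/(\ell\epsilon_0))$ to each coordinate, and reports the result as $(X^{(1)},X^{(2)},X^{(3)},y)$.

Whenever $y$ is reported, the server sets $Z_i=\zeta_iy/(\delta\sqrt{\pi_i})$.

### C. Training at the Server

A *measurement* of a dictionary with a pilot uses $2n'$ users. Over the first $n'$ users, the server averages $X^{(1)}X^{(2)\top}/\delta$ and symmetrizes the result. The matrix $W$ consists of the top $K$ eigenvectors, each divided by the square root of its eigenvalue. Over the other users, the server computes the averages $Y_i$ of $Z_iW^\top X^{(1)}$.

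**Algorithm 1 (PLP-LDA).**

*Step 1: initial word pilot.* If $q\le1$, draw $c_w\sim\mathcal N(0,I_K/\pi_w)$. If $q>1$, use instead a *sketch* with $d=\lceil\Lambda\min(q,D)\rceil$ coordinates. In the sketch, each $f(w)$ has one nonzero entry $\pm\omega_w^{-1/2}$, with independent uniform position and sign.

*Step 2: initial document pilot.* For a small prior dataset, draw $c_i\sim\mathcal N(0,I_K/\pi_i)$. For a large one, take $\lceil\Xi\rceil M$ further public documents and average $E^{(1)}E^{(2)\top}$ over them, where $E^{(k)}=(\bar e_i^{(k)})_{i\le M'}$. Let $\hat U$ hold the top $K$ eigenvectors of the symmetrized average. The $c_i$ are the rows of $\sqrt{M'}\hat U$, projected onto a ball of sufficiently large constant radius.

*Step 3: updates.* For $t=0,1,\dots$, while $t<r-1$ and $a_t<D$, do the following in one round.

- Measure the word dictionary. Use the word pilot if $a_t\ge(1+q)\psi b_t$, and the document pilot otherwise. The $Y_w$ become the coefficients of the next word pilot.
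- If the prior dataset is small and $\iota_t:=N\psi(a_t+\kappa b_t)\ge1$, also measure the document dictionary. Use the word pilot if $a_t\ge\kappa b_t$, and the document pilot otherwise. The $Y_i$ become the coefficients of the next document pilot.

*Step 4: decoding.* Measure the word dictionary once more, choosing the pilot by the same rule. Estimate $A=\Phi^\top fW$ by $\hat A$ from the first three moments of the reports, as in Appendix D. Output the matrix whose row $w$ is $\omega_w(\hat A^\top\Sigma)^{-1}Y_w$.

### D. Privacy Analysis

**Theorem 2.** Every report in PLP-LDA is $\epsilon$-LDP at the chosen level.

*Proof.* Direct mode occurs only at word level. Replacing one word changes one segment, and each of the at most two affected Laplace releases costs $\epsilon/2$.

In diluted mode, the density of the report relative to pure noise is $1-\delta+\delta p_x$, where $p_x\in[e^{-1/2},e^{1/2}]$. The noise scales give $|\log(p_x/p_{x'})|\le\epsilon_0$ for documents differing in one word. If $\epsilon_0=1$, this holds for all pairs of documents. Hence the ratio of the two report densities is at most $1+e\delta\epsilon_0\le e^\epsilon$. ∎

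### E. Utility Analysis

**Theorem 3.** For every $\omega$, PLP-LDA is $\eta$-accurate. It uses at most $r$ rounds, $\Lambda^{O(1)}n^*$ users and $\Lambda^{O(1)}M$ public documents. Its running time is polynomial in $V/(\epsilon\eta)$.

*Proof.* See Appendix D. ∎

## VI. Analysis of the Optimal Rate

### A. Impact of the Size of the Prior Dataset

Since $a_1=N(1+q)(1+\psi b_0)$, definition (2) gives the following.

**Corollary 1.** For $r=1$,
$$n^*\asymp\frac{V^2}{qL^2\eta^2}\left(L+\frac V{(1+q)(1+\psi b_0)}\right).$$

For constant $\epsilon$ and $\eta$, and $L\ll\sqrt V$, this gives the following orders.

| Privacy level | $M=0$ | Largest small $M$ | Any large $M$ |
|---|---|---|---|
| Document | $V^3/L^2$ | $V^3/L^3$ | $V^2/L$ |
| Word | $V^3/L^4$ | $V^3/L^4$ | $V^2/L^2$ |

No number of rounds improves the last column. In both rows, the cost falls by a factor of about $V/L^2$ while the prior dataset grows by only a polylogarithmic factor.

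The randomizers of LP-LDA and OLP-LDA do not depend on earlier reports. They are therefore one-round protocols, however many mini-batches are used. When their word-level budget is at most one, the lower bound with $r=1$ applies to every way of decoding their reports.

### B. Impact of the Number of Rounds

**Corollary 2.** Let the prior dataset be small. Suppose that $M\le V/L^3$ at document level, or $M\le V/L^{5/2}$ at word level. Then, uniformly in $r$,
$$n^*\asymp\frac{V^2}{qL^2}\left(\frac L{\eta^2}+\Big(\frac V{(1+q)\eta^2}\Big)^{1/r}\right).$$
This is the same rate as for $M=0$.

*Proof.* The hypothesis says that $\psi\kappa\le1$. Hence $\psi\le1$ and $(1+q)\psi^2\le2$. For $P_t=a_t+(1+q)\psi b_t$, (1) gives $P_0\le2(1+q)$ and $P_{t+1}\le4NP_t$. Therefore $(1+q)N^r\le a_r\le(1+q)(4N)^r$. ∎

**Corollary 3.** At document level, let the prior dataset be small with $\kappa\ge1$. For fixed $r$,
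$$N_r\asymp\frac L{\eta^2}+\min_{0\le j<r}\max\left\{\Big(\frac V{\eta^2\kappa M}\Big)^{\frac1{r-j}},\ \Big(\frac V{\eta^2\kappa^{2j+1}}\Big)^{\frac1r}\right\}.$$

*Proof.* Put $P_t=a_t+\kappa b_t$. Then $a_r\asymp NP_{r-1}$, $P_0\asymp\kappa$ and $P_{t+1}\asymp NP_t+\kappa\min(M,N\kappa P_t)$. Induction gives
$$P_t\asymp\max_{j\le t}\ \kappa\min\{M,(N\kappa^2)^j\}\,N^{t-j}.$$
Now solve $a_r\ge V/\eta^2$ for $N$. ∎

The index $j$ counts the rounds that an optimal server spends learning the topics of its own public documents from private users.

## VII. Conclusion

We determined the number of users needed for locally private LDA training, up to polylogarithmic factors, jointly in the unit of privacy, the prior dataset and the number of rounds. Prior data is useless at first and replaces all interaction near $V/L^2$ documents. The results are theoretical, and the constants are not optimized. We have not treated a growing number of topics, budgets $\epsilon>1$, unknown word frequencies, or users who report repeatedly.

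## Appendix A. Proof of Lemma 1

Fix a report value, and let $f(x)$ be its density given the document $x$, so that $F=\mathbb Ef$. Given $\theta$, the word $(j,\pm)$ has probability $(\theta_1+\theta_2\pm\xi v_j/2)/(2m)$, where $\xi=\theta_1-\theta_2$.

Let $s_u(w)$ be the derivative of the log-probability of $w$ in direction $u$, and let $S_u=\sum_ls_u(x_l)$. We have $|s_u(j,\pm)|\le|u_j|$. Given $\theta$, the variable $s_u$ is centered, so for unit $u$ we get $\mathbb Es_u^2\le1/m$ and $\mathbb ES_u^2\le\lambda$.

Any function $g(\theta,x)$ that does not depend on $v$ satisfies $\partial_u\mathbb Eg=\mathbb E[gS_u]$ and $\partial_j\mathbb Eg=\mathbb E\Delta_jg$, where
$$\Delta_jg=\frac\xi{4m}\sum_{l=1}^L\Big(g(x^{l\to(j,+)})-g(x^{l\to(j,-)})\Big)$$
and $x^{l\to w}$ is $x$ with word $l$ replaced by $w$.

At either privacy level, $|\Delta_jf|\le\epsilon\lambda f$ and $|\Delta_k\Delta_jf|\le2\epsilon\lambda^2f$. Together with Cauchy–Schwarz, this gives
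$$|\partial_jF|\le\epsilon\lambda F,\qquad|\partial_k\partial_jF|\le2\epsilon\lambda^2F,\tag{4}$$
$$(\partial_uF)^2\le F\,\mathbb E[fS_u^2],\qquad(\partial_u\partial_jF)^2\le\epsilon^2\lambda^2F\,\mathbb E[fS_u^2].\tag{5}$$
Also,
$$\partial_u\partial_jR=\frac{\partial_u\partial_jF}{\sqrt F}-\frac{\partial_uF\,\partial_jF}{2F^{3/2}}.\tag{6}$$
Thus (4) gives the bound on $\partial_j\log F$ and part (d). By (4)–(6), pointwise in the report,
$$(\partial_u\partial_jR)^2\lesssim\epsilon^2\lambda^2\,\mathbb E[fS_u^2].$$
Since $\int\mathbb E[fS_u^2]\,d\mu\le\lambda$, the first bound in (c) follows. The second follows by maximizing over $u$ before integrating, once we show that
$$\Theta:=\sup_{\|u\|=1}\mathbb E[fS_u^2]/F\lesssim(1+q)\lambda.$$

*Word level.* The word probabilities are affine in $v$, so
$$\mathbb E[fS_u^2]=\partial_u^2F+\sum_l\mathbb E[fs_u(x_l)^2].$$
Summing (5) over $j$ gives $|\partial_u^2F|\le\sqrt{q\lambda\Theta}\,F$. The remaining sum is at most $e\lambda F$, because $f$ is at most $e$ times its conditional average over word $l$. Hence $\Theta\le\sqrt{q\lambda\Theta}+e\lambda$, and so $\Theta\le(q+2e)\lambda$.

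Parts (a) and (b) follow from (4) and (c) by summing over $j$, since $m\epsilon^2\lambda=q$.

*Document level.* Here $f\le eF$, so $\Theta\le e\lambda$. Let $\tilde f=f-\min f\in[0,2\epsilon F]$. Then $|\partial_uF|=|\mathbb E[\tilde fS_u]|\le2\epsilon\sqrt\lambda F$, which gives (a).

Let $s(w)\in\mathbb R^m$ be the score vector of a word. For any matrix $H$,
$$\langle H,\nabla^2F\rangle=\mathbb E\Big[\tilde f\sum_{l\ne l'}s(x_l)^\top Hs(x_{l'})\Big].$$
Given $\theta$, the scores are independent and centered, with covariance at most $I/m$. The inner sum therefore has second moment at most $2\lambda^2\|H\|_{\mathrm F}^2$. Hence $\|\nabla^2F\|_{\mathrm F}\le3\epsilon\lambda F$. By (6), $\sum_{j,k}\|\partial_k\partial_jR\|^2\lesssim\epsilon^2\lambda^2$, which gives both bounds in (b). ∎

## Appendix B. Proof of Lemma 2

Let $g(\beta)=(\mathbb E_y\|G(y,\beta)\|^2)^{1/2}$, with $y$ uniform. Couple $\rho_{y|\beta}$ optimally with the uniform law. Talagrand's inequality then gives
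$$\mathbb E_\rho[\|G\|^2\mid\beta]\le2g(\beta)^2+4c_1\mathrm{KL}(\rho_{y|\beta}).$$

Since $G$ is odd, it has mean zero under the uniform law. The tensorized Poincaré inequality gives $\mathbb Eg^2\le c_2+c_3$.

The function $g$ has bounded differences $d_c$. Integrating McDiarmid's inequality gives $\mathbb E\exp((g-\mathbb Eg)^2/c_3)\le3$. The variational formula for relative entropy now yields
$$\mathbb E_\rho(g-\mathbb Eg)^2\le c_3\big(\mathrm{KL}(\rho_\beta)+\log3\big).$$
Combining the three bounds proves the lemma. ∎

## Appendix C. Proof of Theorem 1

*Step 1: the prior.* Draw $v$ uniformly from $[-1,1]^m$ and use the topics (3). Their entries are at most $3K/V$. Moreover,
$$\|u_1\phi_1+u_2\phi_2\|_1=\frac1m\sum_j\max\{|u_1+u_2|,\ |u_1-u_2||v_j|/2\}.$$
This is at least $(|u_1|+|u_2|)/8$ when $\|v\|_1\ge m/4$. Hence $\Phi$ is admissible with probability $1-o(1)$.

*Step 2: what the prior dataset reveals.* Let $S$ be the set of indices $j$ such that $(j,+)$ or $(j,-)$ occurs in a public document. Let $U=[m]\setminus S$. Then $|U|\ge m-ML\ge m/2$.

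We partition $S$ into clusters $S_c$. For a large prior dataset, use a single cluster. For a small one, use the finest partition that keeps the indices of each document together. There are at most $M$ clusters. Put $\Omega=\sum_c|S_c|^2$. In the large case, $\Omega\le M^2L^2$.

In the small case, join two documents if they share an index. The expected number of self-avoiding paths of length $k$ from a given document is at most $(ML^2/m)^k\le2^{-k}$. Indeed, each step chooses a new document and two word positions, and these match with probability at most $1/m$. The component of a document therefore has expected size at most $2$. Hence $\mathbb E\Omega\le2ML^2$, and $\Omega\le40ML^2$ with probability at least $0.95$.

The likelihood of the public documents is a product of even functions of the blocks $v_{S_c}$. Reveal each block up to its sign, writing $v_{S_c}=\beta_c\bar v_c$ with the first entry of $\bar v_c$ positive. Given the public documents and the $\bar v_c$, the pair $(v_U,\beta)$ is uniform.

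By averaging, we can fix the public documents, the $\bar v_c$ and the server's randomness so that the protocol succeeds with probability at least $1/2$, and so that
$$\lambda\Omega\lesssim\kappa\ \text{ in the small case},\qquad\lambda\Omega\lesssim\kappa M\ \text{ in the large case}.\tag{7}$$
Everything below is conditional on these choices.

*Step 3: information measures.* Let $\mathbf z_t$ denote the reports of the first $t$ rounds, with density $P_v^t$. Let $v^c$ be $v$ with $\beta_c$ flipped. Define
$$J_t=\mathbb E\|\nabla_U\log P_v^t(\mathbf z_t)\|^2,\qquad H_t=\sum_c\mathbb E\,\mathrm{KL}(P_v^t\|P_{v^c}^t),\qquad I_t=I(\beta;\mathbf z_t).$$
All three are nondecreasing in $t$ and vanish at $t=0$.

The log-Sobolev inequality, applied to the posterior, gives $I(v_U;\mathbf z_t\mid\beta)\le J_t/2$. Independence of the coordinates and convexity of relative entropy give
$$I_t\le\sum_cI(\beta_c;\mathbf z_t\mid\beta_{-c},v_U)\le H_t.$$
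Also $I_t\le M$.

*Step 4: accuracy requires $J_r\gtrsim V/\eta^2$.* Each output topic $\hat\phi_k$ gives an estimate $\hat v_j=2m(\hat\phi_k(j,+)-\hat\phi_k(j,-))$. On success, one of these $K$ estimates satisfies $\|\hat v-v\|_1\le2m\eta$. It is then within $8\eta$ of $v$ on at least half of $U$. So, for some fixed $k$, the average of $\Pr(|\hat v_j-v_j|\le8\eta)$ over $j\in U$ is at least $1/(4K)$.

A density $\varrho$ on $[-1,1]$ satisfies $\sup\varrho\le\frac12+\int|\varrho'|$. Apply this to the posterior of $v_j$ given $\mathbf z_r$ and all other coordinates. We obtain
$$\Pr(|\hat v_j-v_j|\le8\eta)\le8\eta+16\eta\,\mathbb E|\partial_j\log P_v^r(\mathbf z_r)|.$$
Averaging over $j$ gives $1/(4K)\le8\eta+16\eta\sqrt{J_r/|U|}$. Since $\eta\le1/(64K)$, the claim follows.

*Step 5: growth in one round.* Consider a user in round $t+1$, and condition on $\mathbf z_t$. This fixes the user's channel, and hence $R$. Put
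$$G=(\partial_jR)_{j\in U},\qquad G'=\big(R|_{\beta_c=1}-R|_{\beta_c=-1}\big)_c.$$
Both are odd in $(v_U,\beta)$. By the chain rule for Fisher information, the user adds $\mathbb E\|G\|^2$ to $J$.

In the small case, $2\epsilon\lambda|S_c|\le2ML^2/m\le1$, so Lemma 1 gives $F(v)/F(v^c)\le e$. It follows that
$$\mathrm{KL}(F(v)\|F(v^c))\le\int\frac{(F(v)-F(v^c))^2}{F(v^c)}\,d\mu\le2\|R(v)-R(v^c)\|^2.$$
The user therefore adds at most $2\mathbb E\|G'\|^2$ to $H$.

Flipping $\beta_c$ moves $v$ along a segment of $\ell_1$ length at most $2|S_c|$. Integrating the bounds of Lemma 1 along such segments shows that Lemma 2 applies with the following parameters, up to constants.

| | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| $G$ | $q\lambda^2$ | $(1+q)q\lambda^2$ | $(1+q)\epsilon^2\lambda^3\Omega$ |
| $G'$ | $\epsilon^2\lambda^3\Omega$ | $(1+q)\epsilon^2\lambda^3\Omega$ | $\epsilon^2\lambda^4\Omega^2$ |

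The first two entries for $G$ use (b). The last entry for $G'$ uses (d). The other entries use (c).

Apply Lemma 2 to the posterior given $\mathbf z_t$, and average over $\mathbf z_t$. Then sum over all users in rounds $1,\dots,t+1$, using the monotonicity of $J$ and $I$. Write $\tilde N=nqL^2/V^2$. By (7) and $\epsilon^2\kappa=q\psi$, in the small case,
$$J_{t+1}\le C\tilde N\big[(1+q+J_t)+(1+q)\psi(1+I_t)\big],$$
$$H_{t+1}\le C\tilde N\psi\big[(1+q+J_t)+\kappa(1+I_t)\big].$$
In the large case $I_t\le1$, and the first inequality holds with $1+I_t$ replaced by $M=b_t$.

*Step 6: comparison with (1).* Take $N=1+2C\tilde N$. Since $b_t\ge1$ unless $\psi=0$, induction gives $1+q+J_t\le a_t$ and $I_t\le b_t$. By Step 4, $a_r\gtrsim V/\eta^2$.

Multiplying $N$ by a factor $\gamma\ge1$ multiplies $a_r$ by at least $\gamma$. Hence $N_r\lesssim L/\eta^2+\tilde N$.

Finally, Lemma 1(a) gives $V/\eta^2\lesssim J_r\lesssim nq\lambda$, that is, $L/\eta^2\lesssim\tilde N$. Therefore $N_r\lesssim\tilde N$. ∎

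## Appendix D. Proof of Theorem 3

*Step 1: conventions.* Since $a_t\ge3^t$, there are $O(\log V)$ measurements. This gives the stated number of users. Since $N\le V/\eta^2$, the algorithm involves $e^{O(\Lambda)}$ random variables and runs in polynomial time.

Write $x\preceq y$ if $x\le C\Lambda^Cy$, where $C$ depends neither on the round nor on $\Xi$. Say that a random variable has *size* $y$ if its $L^p$ norm is $\preceq p^Cy$ for all $p\ge2$. We use three facts.

- Sizes multiply under products, by Hölder's inequality.
- A centered average of $n'$ independent variables of size $y$ has size $y/\sqrt{n'}$, by the Marcinkiewicz–Zygmund inequality.
- A variable of size $y$ is $\preceq y$ except with probability $e^{-\Lambda^2}$, by Markov's inequality with $p=\Lambda^2$.

The thresholds $\tau_u$ are these last bounds, for the sizes found in Step 2. They are explicit functions of $a_t$ and $b_t$. We analyze the algorithm without clipping. By a union bound, the clipped and unclipped runs coincide with probability $1-o(1)$.

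For a scalar function $u$, Bernstein's inequality shows that $\bar u-\mathbb E[\bar u\mid\theta]$ has size
$$\sqrt{\max_\theta\mathbb E[u^2\mid\theta]/L}+\|u\|_\infty/L.\tag{8}$$

*Step 2: dictionaries.* Let $\Psi_i=\Phi^\top e_i\in[0,B]^K$ and $\Gamma=\sum_i\pi_i\Psi_i\Psi_i^\top$. For the word dictionary, Cauchy–Schwarz gives
$$u^\top\Gamma_{\rm word}u\ge\|\Phi u\|_1^2\ge\sigma^2\|u\|^2.$$
For the document dictionary, the $\Psi_i$ are i.i.d. with $\mathbb E[\Psi_i\mid\theta]=\Gamma_{\rm word}\theta$. So $\mathbb E\Psi_i\Psi_i^\top$ dominates $\Gamma_{\rm word}\Sigma\Gamma_{\rm word}$. As $M'\ge\Lambda$, the eigenvalues of both matrices $\Gamma$ lie between positive constants with probability $1-o(1)$.

Let $e_*=\sum_i\pi_ie_i$ for the document dictionary. Chernoff's bound gives $\|e_*\|_\infty\preceq V/(ML)$. Also $\mathbb E[e_*\mid\theta]\le B$ for a fresh word.

Put $h=ML^2/V$, so that $M/h^2=D/\kappa$. If a document pilot has coefficients bounded by $y$, then $\|f(w)\|\le ye_*(w)$, and (8) is $\preceq y/\sqrt h+y/h$. In the small case $h\le1$. In the large case $h\gtrsim1$ and $b=M$, so $y\preceq1$. For regular pilots we therefore have the following bounds.

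| Pilot | Size of $\bar f$ | Bound on $\Vert f\Vert_\infty/L$ |
|---|---|---|
| Word, strength $a$ | $\sqrt{1+D/a}$ | $\sqrt{(1+D/a)/L}$ |
| Document, strength $b$ | $\sqrt{1+D/(\kappa b)}$ | $\sqrt{D/(\kappa b)}$ |

The probes obey the same bounds with $a=1$ or $b=1$, because their conditional mean $\sum_i\sqrt{\pi_i}\zeta_i\Psi_i^\top\theta$ has size $1$. Document probes occur only in the small case, where $D/\kappa\ge1$.

*Step 3: initial pilots.* Each claim in this step holds with probability $1-o(1)$.

For a Gaussian pilot, the columns of $T$ are independent $\mathcal N(0,\Gamma)$ vectors. The pilot is therefore regular, and its coefficients satisfy the bound for strength $2$.

For the sketch, $TT^\top$ has mean $\Gamma_{\rm word}$ and entrywise variance $O(1/d)$, so the sketch is regular. Each coordinate receives $\preceq V/\min(q,D)$ words. By (8), every unit projection of $\bar f$ has size $\sqrt{1+D/q}$. The Laplace scale is $O(\sqrt V/(L\epsilon))=O(\sqrt{D/q})$. So every unit projection of $X^{(k)}$ has size $\sqrt{1+D/a_0}$.

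For a large prior dataset, let $\Psi$ be the matrix with rows $\Psi_i^\top$. Then $\mathbb E\,E^{(1)}E^{(2)\top}=\Psi\Sigma\Psi^\top$. This matrix has rank $K$, and its nonzero eigenvalues are of order $M'$.

By (8), $\|E^{(k)}\|_1=M'\bar e_*^{(k)}$ has size $M$. So each summand has norm of size $M^2$. The matrix $\mathbb E[\|E^{(2)}\|^2E^{(1)}E^{(1)\top}]$ is symmetric with nonnegative entries. Its norm is at most its largest row sum, which is
$$\max_i\mathbb E\big[\|E^{(2)}\|^2\,\|E^{(1)}\|_1\,E^{(1)}_i\big]\preceq M^3,$$
since $\mathbb EE_i^{(1)}\le B$. By (T2), the average has operator-norm error $\preceq M/\sqrt\Xi$.

The Davis–Kahan theorem now gives an orthogonal $O$ with $\|\sqrt{M'}\hat U-\Psi\Gamma^{-1/2}O\|_{\mathrm F}=o(\sqrt{M'})$. The rows of $\Psi\Gamma^{-1/2}O$ are bounded, so projecting the rows of $\sqrt{M'}\hat U$ does not increase this error. Thus $T=\Gamma^{1/2}O+o(1)$. The pilot is regular and has strength $M$.

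*Step 4: one measurement.* Assume that the current pilots are regular and have strengths $a_t$ and $b_t$, with the sketch standing in for the word pilot when $t=0$ and $q>1$. Put
$$P=\begin{cases}\max\{a_t,(1+q)\psi b_t\}&\text{for the word dictionary,}\\ \max\{a_t,\kappa b_t\}&\text{for the document dictionary,}\end{cases}\qquad s^2=1+D/P.$$

Every unit projection of $X^{(k)}$ has size $s$. For the sketch, this was shown in Step 3. For a word pilot, the noise divides $\|f\|_\infty/L$ by a number that is at least $L^{-1/2}$. For a document pilot with the word dictionary as target, use $\kappa\epsilon_0^2=\psi$ in diluted mode and $\kappa\epsilon^2=q\psi$ in direct mode. For a document pilot with the document dictionary as target, $\epsilon_0=1$.

In all cases,
$$\delta\ge\epsilon/3,\qquad ds^2\preceq D,\qquad n'\epsilon^2\ge\Xi ND^2/L.\tag{9}$$

The segments are independent given $\theta$, so $X^{(1)}X^{(2)\top}/\delta$ has mean $T^\top\Sigma T$. By (9) and $N\ge L$, its average has Frobenius error $\preceq ds^2/(\epsilon\sqrt{n'})\preceq\Xi^{-1/2}$. Hence $\|W\|\lesssim\Lambda$, and $A=TW$ satisfies $A^\top\Sigma A=I+o(1)$. In particular, the singular values of $A$ lie between constants that do not depend on $t$.

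Condition on $W$. Then $\mathbb EY_i=A^\top\Sigma\Psi_i$, which is bounded. For the new pilot, $T_{\rm new}=\sum_i\pi_i\Psi_iY_i^\top$ has mean $\Gamma\Sigma A$, whose singular values also lie between constants. It remains to bound the deviations from these means.

*Word dictionary.* Each $Z_w$ has size $\sqrt{VD/q}$, and $\sum_w\pi_wZ_w\Psi_w$ has size $\sqrt{1+D/q}$. In diluted mode, this follows from $\delta^2=q/9$ and the size $\sqrt D$ of the probe.

In direct mode, the noise in $Z_w$ has size $V/(L\epsilon)=\sqrt{VD/q}$. The rest of $Z_w$ has size $D\le\sqrt{VD/q}$, by (8). The weighted sum is a bounded segment average plus $V$ independent noise terms of scale $O(1/(L\epsilon))$.

Multiplying by $s$ and averaging over $n'$ users gives
$$\max_w\|Y_w-\mathbb EY_w\|^2\preceq\frac{L+V/P}{\Xi N},\qquad\|T_{\rm new}-\Gamma\Sigma A\|^2\preceq\frac{1+q}{\Xi N}\lesssim\frac1\Xi.\tag{10}$$
Since $N\ge L$ and $NP\ge a_{t+1}/2$, the new word pilot is regular and has strength $a_{t+1}$.

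*Document dictionary.* Here $a_t<D$ and $\kappa b_t\le h^2D\le D$, so $s^2\le2D/P$. In both modes, $y/\delta$ has size $\sqrt{D/(\kappa\epsilon^2)}=\sqrt{D/(q\psi)}$. The sum $\sum_i\pi_iZ_i\Psi_i$ has the same size, and each $Z_i$ has $\sqrt M$ times this size. Since $N\psi P\ge\iota_t/2$,
$$\max_i\|Y_i-\mathbb EY_i\|^2\preceq\frac M{\Xi\iota_t},\qquad\|T_{\rm new}-\Gamma\Sigma A\|^2\preceq\frac1{\Xi\iota_t}.$$
If $\iota_t\ge1$, then $b_{t+1}\le\min(M,2\iota_t)$. The new document pilot is then regular and has strength $b_{t+1}$.

If $\iota_t<1$, then $b_{t+1}\le2$. As $\iota_t$ is nondecreasing, the pilot is still the initial one, which has this strength. For a large prior dataset, $b_t=M$ throughout. This completes the induction on $t$.

*Step 5: decoding.* In the last measurement, either $NP\ge a_r/2\ge V/(2\eta^2)$ or $P\ge D$. In both cases $(L+V/P)/N\le3\eta^2$. By (10),
$$\max_w\|Y_w-A^\top\Sigma\Psi_w\|\le\eta/\Lambda.$$

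For $j=1,2,3$, average $\delta^{-1}\bigotimes_{k\le j}W^\top X^{(k)}$ over the second half of the users. This is an unbiased estimate of $\mathbb E(A^\top\theta)^{\otimes j}$. By (9), its squared error is
$$\preceq\frac{s^6}{\epsilon^2n'}\preceq\frac{s^2L}{\Xi N}=\frac{L+V/P}{\Xi N}.$$
So these errors are also at most $\eta/\Lambda$.

We now follow the method of [21]. Let $\gamma\sim\mathrm{Gamma}(K\alpha)$ be independent of $\theta$. Then $\gamma\theta$ has i.i.d. $\mathrm{Gamma}(\alpha)$ coordinates. Writing $A_k$ for the rows of $A$, the second and third cumulants of $\gamma A^\top\theta$ are
$$\alpha\sum_kA_k^{\otimes2}\qquad\text{and}\qquad2\alpha\sum_kA_k^{\otimes3}.$$
They are fixed polynomials in the three moments, so both are known to error $O(\eta/\Lambda)$.

The vectors $(A^\top A)^{-1/2}A_k$ are orthonormal. Whiten the estimated third cumulant with the estimated second one, symmetrize, apply (T3), and undo the whitening. With probability $0.9$, this gives $\hat A=\Pi A+O(\eta/\Lambda)$ for a permutation matrix $\Pi$.

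Since $\Pi$ commutes with $\Sigma$,
$$(\hat A^\top\Sigma)^{-1}Y_w=\Pi\Psi_w+O(\eta/\Lambda)\quad\text{uniformly in }w.$$
Row $w$ of $\Phi$ is $\omega_w\Psi_w$, and $\sum_w\omega_w=1$. Every topic is therefore recovered to $\ell_1$ error $O(\eta/\Lambda)\le\eta$, with probability at least $0.9-o(1)$. ∎
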